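# Choosing the levels of a k-means hierarchy without looking at the data

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster hierarchy can be built by clustering the data, then clustering the weighted centers, and so on. High levels inherit the errors of low levels, and Cai et al. control these errors by choosing each level size from an estimate of the optimal cost. We ask whether the sizes can be fixed before the data are seen. We answer this for Euclidean k-means on weighted data of unrestricted dimension, where centers are centroids and each level is a β-approximate partition of the level beneath it. A set $S$ of sizes keeps the hierarchical cost of every level within a constant factor of the optimum if and only if, uniformly over $k\in S$, the differences $s-k$ with $s\in S\cap(k,k^2]$ occupy a bounded number of dyadic scales. Thus repeated squaring is safe, while repeated doubling is unsafe even with an exact solver. We also determine how the error grows with depth when sizes are arbitrary. For fixed $\beta>1$ and solvers that may return any β-approximate partition, the worst ratio of a level with $k\ge2$ centers, reached in at most $h$ steps, is $k^{\Theta(\min\{\log(1+h/\log k),\sqrt{\log k}\})}$.

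## 1. Introduction

Any k-means algorithm can be turned into a hierarchical method by running it repeatedly on its own output. This is attractive because each run sees only a summary of the data. For the same reason, no run can repair the mistakes of an earlier one. The standard analysis loses a constant factor per level, and hence $2^{O(h)}$ over $h$ levels [2,8].

Cai et al. [2] call a level meaningful when its guarantee is unaffected by the levels beneath it. Their framework estimates the optimal cost for every number of clusters, and admits a new size only when its optimum is at least the cost already incurred. The sizes therefore depend on the data, and the user cannot prescribe them.

In this paper we ask whether the estimator is needed. *Is there one infinite list of sizes that works for every data set? If so, which lists work?*

We study Euclidean k-means and place each center at the centroid of its children, which never increases the cost of a step. The sizes $2,4,16,256,\dots$ then give a constant ratio on all levels, for every constant-factor solver. The sizes $2,4,8,16,\dots$ do not, and neither do the much sparser sizes $2^{j^{100}}$. The deciding quantity is
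$$\nu(S)=\sup_{k\in S}\ \#\{\lfloor\log(s-k)\rfloor:\ s\in S,\ k<s\le k^2\}.$$
Logarithms are to base 2 throughout.

Our contributions are as follows.

- For every $\beta\ge1$, a set $S$ of sizes has bounded ratio on all levels exactly when $\nu(S)<\infty$ (Theorem 1). The negative direction uses exact solvers.
- For fixed $\beta\ge 1$ and arbitrary sizes, the error cannot keep growing exponentially with depth. It obeys the bounds of Table 1, the last of which depends only on $k$ and β (Theorem 2).
- For fixed $\beta>1$, all three bounds are tight up to the constant in the exponent, provided the solver may return any β-approximate partition (Theorem 3).

**Table 1.** Worst ratio at a level of size $k$ after at most $h$ steps, for fixed $\beta>1$ and large $k$.

| Depth | Earlier bound [2,8] | This paper |
|---|---|---|
| $h\le\log k$ | $2^{O(h)}$ | $2^{\Theta(h)}$ |
| $\log k\le h\le 2^{\sqrt{\log k}}$ | $2^{O(h)}$ | $(1+h/\log k)^{\Theta(\log k)}$ |
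| $h\ge2^{\sqrt{\log k}}$ | $2^{O(h)}$ | $k^{\Theta(\sqrt{\log k})}$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves a general bound, which Section 5 uses to characterize the safe sets of sizes. Section 6 treats deep hierarchies, Section 7 gives matching instances, and Section 8 concludes.

## 2. Related work

Level-wise guarantees for hierarchical clustering were introduced by Dasgupta and Long [4]. Plaxton [12] and Lin et al. [10] obtained constant ratios for k-median and k-means. Their algorithms are designed for the purpose and consult the original data. We study what happens when an arbitrary solver is applied to its own output.

Guha et al. [8] and Ailon et al. [1] analyzed repeated reclustering for data streams, with a loss exponential in the depth. Iterating Theorem 1 of Cai et al. [2] gives the same type of bound, and their data-dependent rule reduces it to $32\beta+2$ on the intermediate k-means levels that it selects. Costa and Farokhnejad [3] obtain ratio $O(\log^2(n/k))$ for k-means on $n$ points by using a special reduction routine. Feldman et al. [6] showed that the centroids of a suitable, sufficiently fine partition summarize the data for k-means. We know of no earlier characterization of the level sizes that are safe for all data.

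Ward's method is the case in which every size is used and every step is exact. Großwendt et al. [7] proved constant ratios for it on the line and under separation assumptions, and a lower bound of $\Omega((3/2)^d)$ for $k=2^d$.

We borrow several standard tools: Maurey's sampling argument [11], the strong convexity of $\ell_p$ for $p$ near 1 as used in mirror descent, bit allocation by principal components as in transform coding, the Johnson–Lindenstrauss lemma [9,5], and Reed–Solomon codes.

## 3. Preliminaries

A data set $D$ is a finite weighted multiset in a Euclidean space. A *level* is a partition of $D$. We identify it with the multiset of its centroids, each carrying the weight of its cell. Write $\mathrm{opt}_r(L)$ for the least weighted sum of squared distances from the points of $L$ to a set of $r$ centers.

A hierarchy is a sequence $L_0=D,L_1,\dots,L_h$ of successively coarser levels, of sizes $s_0>\dots>s_h$. *Step* $i$ partitions $L_{i-1}$ into $s_i$ clusters, at k-means cost $c_i$. In a *β-hierarchy*,
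$$c_i\le\beta\,\mathrm{opt}_{s_i}(L_{i-1})\qquad(1\le i\le h).$$
As in [2], the *hierarchical cost* $\mathcal C(L_i)$ charges every data point its weighted squared distance to its ancestor on $L_i$. Since centers are centroids, $\mathcal C(L_i)=c_1+\dots+c_i$. The *ratio* of $L_i$ is $\mathcal C(L_i)/\mathrm{opt}_{s_i}(D)$.

A *schedule* is a set $S$ of positive integers. A hierarchy *follows* $S$ if $s_1,s_2,\dots$ are the elements of $S$ below $s_0$. We call $S$ *safe for β* if one constant bounds the ratios of all levels of all β-hierarchies that follow $S$. Finally, $R_\beta(k,h)$ is the supremum of the ratio of a level of size $k$ in a β-hierarchy with at most $h$ steps.

Merging two weighted points costs $W(a,b)=\frac{w_aw_b}{w_a+w_b}|a-b|^2$. A cluster $A$ costs
$$\frac1{w(A)}\sum_{\{a,b\}\subseteq A}w_aw_b|a-b|^2=\sum_{\{a,b\}\subseteq A}\frac{w_a+w_b}{w(A)}\,W(a,b),\tag{1}$$
and the coefficients on the right sum to $|A|-1$. This gives two bounds on the optimum of a step.

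**Lemma 1.** *Let $L$ have $s$ points.*

*(a) If $r\le s'<s$, then $\mathrm{opt}_{s'}(L)\le\frac{s-s'}{s-r}\mathrm{opt}_r(L)$.*

*(b) If some $p$ points of $L$ have pairwise $W\ge\lambda$, then $\mathrm{opt}_{s'}(L)\ge(p-s')\lambda$.*

**Proof.** (a) Take an optimal partition into $r$ clusters, of cost $V$. By (1), some pair inside one cluster has $W\le V/(s-r)$. This settles $s'=s-1$. Otherwise merge that pair, leaving a partition of cost $V-W$. By induction,
$$\mathrm{opt}_{s'}(L)\le W+\tfrac{s-1-s'}{s-1-r}(V-W)\le\tfrac{s-s'}{s-r}V.$$
(b) Restrict any partition to the $p$ points and apply (1). ∎

The next lemma is Maurey's argument.

**Lemma 2.** *Let a random vector $U$ take values in a set of $K$ points. The averages of $m$ of these points, with repetition, number at most $\min\{K^m,(m+1)^K\}$. For each vector $z$, one such average $v$ satisfies*
$$|z+\mathbb EU-v|^2\le|z|^2+\mathbb E|U-\mathbb EU|^2/m.$$

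**Proof.** An average is determined by its sequence of terms, and also by their multiplicities. The average of $m$ independent copies of $U$ attains the bound in expectation. ∎

## 4. A general bound on the hierarchical cost

Fix a β-hierarchy and cut it off at a level $L_h$ of size $k\ge2$. A level of size 1 is always optimal. Normalize the total weight to 1 and let $X$ be a random data point. Let $Y$ be its nearest center in an optimal k-means solution, and put
$$Z=X-Y,\qquad \mathrm{OPT}=\mathbb E|Z|^2,\qquad G(L)=\mathcal C(L)+\mathrm{OPT}.$$
The points of a level $L$ are the values of $\mathbb E[X\mid L]$. Since $Y=X-Z$,
$$y(L):=\mathbb E\big|Y-\mathbb E[Y\mid L]\big|^2\le2G(L).\tag{2}$$

Every centroid is thus a mixture of the $k$ optimal centers plus an average of $Z$. We will approximate the mixture by sampling, and copy the average of $Z$ from a coarser level.

Give each step a *budget* $r$. A *top step* is one with $s_i<2k$, and its budget is $k$. Any other step has the budget $r=2^jk$ with $2r\le s_i<4r$. Lemma 1(a) gives
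$$c_i\le\beta\theta_i\,\mathrm{opt}_r(L_{i-1}),\qquad\theta_i=\frac{s_{i-1}-s_i}{s_{i-1}-r}\le1.\tag{3}$$

The non-top steps with a common budget form an *epoch*. Number the nonempty epochs $1,\dots,H$ from the top down, with budgets $r_1<\dots<r_H$. Then $r_t\ge2^{t-1}k$.

In each epoch, $\sum\theta_i\le3$. Indeed, apart from the first step performed, the numerators sum to at most $2r$ and the denominators are at least $r$. In the same way, the top steps with a given value of $\lfloor\log(s_i-k)\rfloor$ contribute at most 2, and the final step contributes 1.

Among the inputs $L_{i-1}$ of the steps in epoch $t$, let $F_t$ maximize $\mathrm{opt}_{r_t}$, and call the maximum $q_t$. By (3), epoch $t$ costs at most $3\beta q_t$. Put $F_t=L_h$ for $t\le0$, and put $F_t=L_0$ and $q_t=0$ for $t>H$. The partitions $F_t$ become finer as $t$ grows. Also $F_{t-1}$ is no finer than the last output of epoch $t$, so
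$$|F_{t-\ell}|\le4r_{t-\ell+1}\le2^{3-\ell}r_t\qquad(1\le\ell\le t\le H).\tag{4}$$

A subscript $t$ on a random variable denotes conditional expectation given $F_t$, and $y_t=y(F_t)$. Orthogonality of martingale differences gives, for any random vector $U$,
$$\sum_t\mathbb E|U_t-U_{t-\ell}|^2\le\ell\,\mathbb E|U-U_0|^2.\tag{5}$$

**Lemma 3.** *For each step $i$, with budget $r$, choose an integer $m_i\ge1$ and a number $\eta_i$ in one of two ways:*

*(a) $k^{m_i}\le r$ and $\eta_i=\mathrm{OPT}$;*

*(b) the step is in epoch $t$, and for some $\ell\ge1$ we have $|F_{t-\ell}|\,k^{m_i}\le r$ and $\eta_i=\mathbb E|Z_{t+1}-Z_{t-\ell}|^2$.*

*Then, with sums over $a<i\le b$,*
$$G(L_b)\le\exp\Big(2\beta\sum\frac{\theta_i}{m_i}\Big)\Big(G(L_a)+\beta\sum\theta_i\eta_i\Big).$$

**Proof.** In case (a), use as centers all averages of $m_i$ optimal centers. In case (b), translate these by every value of $Z_{t-\ell}$, and note that $L_{i-1}$ lies between $F_{t-\ell}$ and $F_{t+1}$. Applying Lemma 2 to $Y$ in each cell of $L_{i-1}$ gives
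$$\mathrm{opt}_r(L_{i-1})\le\eta_i+y(L_{i-1})/m_i.$$
By (2) and (3), $G(L_i)\le(1+2\beta\theta_i/m_i)G(L_{i-1})+\beta\theta_i\eta_i$. Now iterate. ∎

## 5. Two case studies

We consider in turn the schedules with finite and infinite $\nu(S)$.

### 5.1. Sparse schedules

**Lemma 4.** *If $\nu=\nu(S)<\infty$, every level of a β-hierarchy following $S$ has ratio $2^{O(\beta(\nu+1))}$.*

**Proof.** Pick an output size $\sigma_t\in S$ from each epoch, so that $2r_t\le\sigma_t<4r_t$. Then $\sigma_{t+2}>2\sigma_t$, so the differences $\sigma_{t+2j}-\sigma_t$ for $j\ge1$ lie in distinct dyadic scales. Put $p=2\nu+2$. The definition of $\nu$ forces $\sigma_{t+p}>\sigma_t^2$, and hence $r_{t+p}\ge r_t^2$, whenever $t+p\le H$.

For the top steps and the first $3p$ epochs, use choice (a) with $m_i=1$. These steps have $\sum\theta_i\le1+2\nu+9p$.

For $t>3p$, put $j=\lfloor(t-1)/p\rfloor\ge3$. Then $r_t\ge k^{2^j}$, and (4) gives $|F_{t-p-1}|\le4\sqrt{r_t}$. So choice (b) is allowed with $\ell=p+1$ and $m_i=2^{j-2}$. These steps have $\sum\theta_i/m_i\le3p$. By (5), they also have $\sum\theta_i\eta_i\le3(p+2)\mathrm{OPT}$.

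Lemma 3, starting from $G(L_0)=\mathrm{OPT}$, completes the proof. ∎

### 5.2. Dense schedules

We build a forest that an exact solver must climb one generation at a time, whatever intermediate sizes it is given.

Fix $N$, and put $\epsilon=1/100$ and $A=1000N$. Let $u_0,\dots,u_N$ be positive integers with $u_j\ge Au_{j-1}$. Take a forest with $u_j$ nodes at depth $j$, in which each node at depth $j-1$ has $\lfloor u_j/u_{j-1}\rfloor$ or $\lceil u_j/u_{j-1}\rceil$ children. The children of one node form a *family*. Each root has weight $1/u_0$, and children share their parent's weight equally. The weights at depth $j$ then lie between $(1-\epsilon)/u_j$ and $(1+\epsilon)/u_j$.

Give each node $v$ its own basis vector $e_v$. Place a root $v$ at $e_v$. Place any other node $v$ at its parent plus $e_v-\frac1B\sum_{v'}e_{v'}$, where $v'$ ranges over the $B$ members of its family. Each inner node is then the centroid of its children. The leaves are the data.

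A *piece* is a nonempty subset of a family, located at its centroid. A piece of size $a$ has squared distance $1/a-1/B$ from the parent. Distinct nodes of equal depth have squared distance at least 2. Hence disjoint pieces of sizes $a,b$ at the same depth satisfy:

- **(P1)** In one family, their squared distance is within $\epsilon$ of $1/a+1/b$.
- **(P2)** In different families, it is at least $1/a+1/b+1$.

We allow each tree to be moved by an affine map, as long as (P1) and (P2) persist. We also allow *anchors*, which are distinct, sufficiently heavy extra points at distance at least 2 from all pieces.

**Lemma 5.** *Suppose that a level consists of $g\ge0$ anchors and pieces at depth $j\ge1$. An optimal step to a size at least $g+u_{j-1}$ produces a level of the same form.*

**Proof.** No optimal step joins two anchors, since they are sufficiently heavy. Treat an anchor as a family with a single piece, whose size exceeds all family sizes. Put $w_\pm=(1\pm\epsilon)/u_j$.

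Split each cluster of an optimal partition according to families. If its parts have sizes $a_1\ge\dots\ge a_p$, mark all but the first. Anchors are never marked. Lowering weights cannot raise the cost of a cluster, so by (1) and (P2) the split saves at least
$$\frac{w_-}{\sum_i a_i}\sum_{i<i'}(a_i+a_{i'}+a_ia_{i'})\ge w_-\sum_{i\ge2}(1+a_i/2).$$

We now restore the number of clusters. By (P1), merging a piece of size $a$ into another piece of its family costs at most $w_+(1+\epsilon a)$. In each family, merge the marked parts into one fixed part, chosen unmarked if possible.

A family of size $B$ whose parts are all marked is one merge short. Make up for it inside any family that still has two clusters. Such a family exists because the target size is at least $g+u_{j-1}$. Family sizes differ by at most a factor 2, so this merge costs at most $w_+(1+2\epsilon B)$.

In total we pay at most $w_+(1+3\epsilon a)$ for each marked part of size $a$. This is less than the saving $w_-(1+a/2)$, so optimality implies that nothing was marked. ∎

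Suppose that $g+u_0,\dots,g+u_N$ all belong to $S$. By Lemma 5, an exact hierarchy following $S$ passes through every generation of the forest. By (1) and (P1), each generation costs at least $1/2$. So every level of size at most $g+u_0$ costs at least $N/2$. It remains to keep the optimum bounded.

**Lemma 6.** *If $\nu(S)=\infty$, then $S$ is not safe for $\beta=1$.*

**Proof.** There are $k\in S$ and arbitrarily long sequences of sizes $s\in S\cap(k,k^2]$ along which $s-k$ grows by factors of at least $2A$. We distinguish two cases.

*Case 1: some such sequence has $N+1$ terms that are at most $2k$.* Write them as $k+u_j$, so that $u_N\le k$. Take a new basis vector $e$ and put an anchor at $x+2e$ for each leaf $x$. Put $k-u_N$ further anchors in the hyperplane $\langle\cdot,e\rangle=2$. Using the anchors as centers shows $\mathrm{opt}_k(D)\le4$. The level of size $k$ therefore has ratio at least $N/8$.

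*Case 2: there are arbitrarily long such sequences above $2k$.* Their consecutive terms have ratio at least $A$, and $\log_k s\in[1,2]$. For any $\delta>0$, the pigeonhole principle gives terms $u_0<\dots<u_N$ with $u_N\le u_0^{1+\delta}$. Rename $u_0$ as $k$, and use no anchors. Each of the $k$ trees has at most $2k^\delta\le M:=k^{2\delta}$ nodes. We will pack the trees into a small ball.

The Johnson–Lindenstrauss lemma says that $M$ points can be mapped linearly into dimension $O(\zeta^{-2}\log M)$ with all squared distances preserved within a factor $1\pm\zeta$. Apply it to the leaves of each tree with $\zeta=\epsilon/(8N)$, in a common dimension $d=O_N(\log M)$ with $2^d>M^2$.

Squared distances between leaves of one tree are at most $4N$, so they change by at most $\epsilon/2$. A squared distance in their convex hull has the form $-\frac12\sum_{i,i'}\gamma_i\gamma_{i'}|x_i-x_{i'}|^2$ with $\sum|\gamma_i|\le2$, so it changes by at most $\epsilon$. Thus (P1) and (P2) hold inside each tree.

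Put $R=10k^{1/d}$. Translate the trees one after another so that all roots lie in a fixed ball of radius $R$, and nodes of different trees are at least 5 apart. This is possible because the forbidden positions of a root lie in fewer than $kM^2$ balls of radius 5, and $kM^25^d<R^d$. Every piece is within $\sqrt{1+\epsilon}$ of its parent, so (P2) also holds between trees.

Since $d=O_N(\delta\log k)$, a small enough $\delta$ ensures $R\ge\sqrt{N+1}$. All leaves then lie in a ball of radius $2R$. By the usual volume bound, this ball is covered by at most $(6R/60)^d=k$ balls of radius 60. Hence $\mathrm{opt}_k(D)\le3600$, and the level of size $k$ has ratio at least $N/7200$.

As $N$ was arbitrary, $S$ is not safe. ∎

An exact hierarchy is a β-hierarchy for every $\beta\ge1$. Lemmas 4 and 6 therefore answer our question.

**Theorem 1.** *For Euclidean k-means with centroid centers and any $\beta\ge1$, a schedule $S$ is safe for β if and only if $\nu(S)<\infty$.*

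**Corollary 1.** *Suppose that each size in $S$ is at least twice the preceding one. Then $S$ is safe if and only if $|S\cap[s,s^2]|$ is bounded over $s$. Such a safe schedule has $O(\log\log n)$ sizes below $n$, and repeated squaring attains this order.*

**Proof.** Under the assumption, distinct sizes $s>k$ give distinct values of $\lfloor\log(s-k)\rfloor$. ∎

## 6. Bounding the error of deep hierarchies

We now allow arbitrary sizes and return to the notation of Section 4. Fix β and put
$$\kappa=\log k,\qquad\Psi(k,h)=\kappa\min\{\log(1+h/\kappa),\sqrt\kappa\}.$$
Lemma 3 will give the first term of the minimum. For the second, we show that the epochs beyond $2^{O(\sqrt\kappa)}$ contribute little.

We bound each $q_t$ by exhibiting at most $r_t$ centers for $X_t$. By (4), spending $2^{\ell/2}$ centers on each cell of $F_{t-\ell}$ uses only a fraction $2^{3-\ell/2}$ of this budget. In the next two lemmas, $K\ge k$ is a sufficiently large integer and all implied constants are absolute.

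**Lemma 7.** *Let $N$ be an integer with $\sqrt{\log K}\le N\le K$. Put $\Gamma=2^{5N}$ and let $t_0\ge0$. Then*
$$\sum_{t=t_0+\Gamma}^{K^3}q_t=O\Big(\frac{\log K}{N^2}\,y_{t_0}+\Gamma\cdot\mathrm{OPT}\Big).$$

**Proof.** *Step 1: a potential.* List the optimal centers as $o_1,\dots,o_K$, with repetitions, and write $Y=o_J$. On each cell of $F_{t_0}$, write $o_j-Y_{t_0}=\rho_jv_j$ with $\rho_j\ge0$ and $|v_j|=1$. Define
$$\rho=\rho_J,\qquad\xi=\tfrac\rho2\big(e_J+\tfrac1K\mathbf 1\big)\in\mathbb R^K,\qquad Ve_j=2v_j-\tfrac1K\textstyle\sum_iv_i.$$
The columns of $V$ have norm at most 3, and $\mathbb E\rho^2=y_{t_0}$. For $t\ge t_0$ we have $Y_t=Y_{t_0}+V\xi_t$. Put $\mu_t=\|\xi_t\|_1=\mathbb E[\rho\mid F_t]$. Every coordinate of $\xi_t$ is at least $\mu_t/(2K)$.

Let $\Phi(x)=\|x\|_p^2$ with $p=1+1/\ln K$. On the cone where all $x_j\ge\|x\|_1/(2K)$, differentiation gives
$$z^{\mathsf T}\nabla^2\Phi(x)z\ge2(p-1)\sum_j\Big(\frac{\|x\|_p}{x_j}\Big)^{2-p}z_j^2\ge\frac{2\|x\|_1}{e^3\ln K}\sum_j\frac{z_j^2}{x_j}.$$
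Here we used $\|x\|_p\ge\|x\|_1/e$ and $(2K)^{p-1}\le e^2$.

Put $\Lambda=2^{2N+5}$. For $\tau=t_0,t_0+\Lambda,\dots$, let $x=\xi_\tau$ and $x'=\xi_{\tau+2\Lambda}$, and define, with $0/0=0$,
$$B^\tau=(\|x\|_1+\|x'\|_1)\sum_j\frac{(x'_j-x_j)^2}{x_j+x'_j}.$$
Apply Taylor's formula with integral remainder on the segment from $x$ to $x'$. The linear term has mean zero, so $\mathbb EB^\tau=O(\log K)\,\mathbb E[\Phi(x')-\Phi(x)]$. Since $0\le\Phi\le\|\cdot\|_1^2$, telescoping gives
$$\sum_\tau\mathbb EB^\tau=O(y_{t_0}\log K).\tag{6}$$

*Step 2: splitting an increment.* Fix $\tau$ and write $B=B^\tau$ and $\mu=\mu_\tau$. We treat the times $\tau+\Lambda<t\le\tau+2\Lambda$. Put
$$f_j=\min\{x'_j-x_j,\ x_j\},\qquad b=\|x'-x-f\|_1,\qquad U=Vf.$$
Then $|f_j|\le x_j$. Considering the cases $x'_j\le2x_j$ and $x'_j>2x_j$ separately, and using $b\le\|x'\|_1$, we obtain
$$\mu\sum_jf_j^2/x_j+b(\mu+b)\le3B.\tag{7}$$
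Moreover,
$$|U|\le3\mu,\qquad|Y_t-Y_\tau-U_t|\le3b_t,\qquad\mu_t\le2\mu+b_t.\tag{8}$$

*Step 3: a first approximation of $Y_t$.* Condition on a cell of $F_\tau$, and write $\mathbb E'$ for the conditional expectation. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\mathbb E'UU^{\mathsf T}$, padded with zeros. Factor $U$ as $V\,\mathrm{diag}(\sqrt{x_j})$ applied to $(f_j/\sqrt{x_j})_j$. The nuclear norm of a product is at most the product of the Frobenius norms, so (7) gives
$$\Big(\sum_i\sigma_i\Big)^2\le9\mu\,\mathbb E'\sum_jf_j^2/x_j\le27\,\mathbb E'B.$$

For $a\ge0$, let $P_a$ project onto the eigenvectors with $2^a\le i<2^{a+1}$, and put $\omega_a=2^a\sigma_{2^a}$. Then $\mathbb E'|P_aU|^2\le2^{-a}\omega_a^2$ and $\sum\omega_a\le2\sum\sigma_i$. By averaging, some integer $g\in(N,2N]$ satisfies $\sum_a2^{-|a-g|/2}\omega_a\le\frac6N\sum_a\omega_a$. Squaring yields
$$\sum_a2^{-|a-g|}\omega_a^2=O(\mathbb E'B/N^2).\tag{9}$$

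Put $\ell=2^{g+5}\le\Lambda$ and $\Delta=U_t-U_{t-\ell}$, so that $|\Delta|\le6\mu$. We round $\Delta$ to a vector $\hat\Delta$. For $a>g$, replace $P_a\Delta$ by zero. For $a\le g$, take the least radius $8\mu2^{-i}\ge|P_a\Delta|$ with $0\le i\le\lceil3\log K\rceil+3$. Round $P_a\Delta$ to a net of the ball of that radius, with relative mesh $2^{a-g-1}$. The error is at most $2^{a-g}|P_a\Delta|+K^{-3}\mu$.

The logarithm of the number of possible $\hat\Delta$ is at most
$$\sum_{a\le g}\big(2^a(g-a+3)+O(\log\log K)\big)\le9\cdot2^g\le\ell/2.$$
As in (5), $\sum_t\mathbb E'|P_a\Delta|^2\le\ell\,2^{-a}\omega_a^2$. Together with (9), this gives
$$\sum_t\mathbb E'|\Delta-\hat\Delta|^2=O(\mathbb E'B/N^2)+\sum_tO(K^{-5}\mu^2).\tag{10}$$
Our first approximation is $Y_\tau+U_{t-\ell}+\hat\Delta$. By (8), its error is at most $|\Delta-\hat\Delta|+3b_t$.

*Step 4: a second approximation.* If $\mu_t=0$, then $Y_t=Y_{t_0}$. Suppose next that $\mu_t>0$ and no $\rho_j$ lies in $[\mu_t/2,K^5\mu_t]$. Then
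$$\mu_t\le\mu_t/2+\mathbb E[\rho^2\mid F_t]/(K^5\mu_t),$$
so $Y_{t_0}$ approximates $Y_t$ with squared error $O(K^{-5})\mathbb E[\rho^2\mid F_t]$.

Otherwise, some $\gamma\in[\mu_t,2\mu_t]$ has the form $2^{1-i}\rho_j$ with $0\le i\le5\log K+1$. Then $Y_t-Y_{t_0}$ is a convex combination of $0,\gamma Ve_1,\dots,\gamma Ve_K$. Lemma 2 with $m=\Lambda^2N^4$ approximates it with squared error at most $36\mu_t^2/m$.

Altogether there are $O(K\log K)(K+1)^m\le2^{\Gamma/2}$ second approximations per cell of $F_{t_0}$.

*Step 5: combining them.* Add $Z_{t-\Gamma}$ to every approximation of either kind. For each $\ell$, the first kind uses at most $2^{\ell/2}$ centers per cell of $F_{t-\ell}$. The second uses at most $2^{\Gamma/2}$ per cell of $F_{t-\Gamma}$. By (4), the total is at most $r_t$.

Use the better approximation at each point. A minimum is at most a geometric mean, so (8) gives
$$\min\{b_t^2,\mu_t^2/m\}\le2b_t(\mu+b_t)/\sqrt m.$$
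The squared error in $Y_t$ is therefore
$$O\big(|\Delta-\hat\Delta|^2+b_t(\mu+b_t)/\sqrt m+K^{-5}\mathbb E[\rho^2\mid F_t]\big).$$
By Jensen's inequality and (7), the middle term contributes $O(\mathbb EB/N^2)$ over the $\Lambda$ times attached to $\tau$. The terms with $K^{-5}$ contribute $O(K^{-2}y_{t_0})$ over all $t\le K^3$. By (6) and (10), the total squared error in $Y_t$ is $O(y_{t_0}\log K/N^2)$. Finally, (5) bounds $\sum_t\mathbb E|Z_t-Z_{t-\Gamma}|^2$ by $\Gamma\cdot\mathrm{OPT}$. ∎

For the remaining epochs we use only that $Y$ lies in a space of dimension at most $K$.

**Lemma 8.** $\displaystyle\sum_{t>K^3}q_t=O(K^2)\,(2^{-K/3}y_0+\mathrm{OPT})$.

**Proof.** Put $\ell=K^2$ and $M=2^{K/6}$. For a given $t$, make attempts $j=1,\dots,J$, where $J=\lfloor t/\ell\rfloor$. Let
$$\sigma_j^2=\mathbb E\big[|Y_t-Y_{t-j\ell}|^2\mid F_{t-j\ell}\big].$$
Attempt $j$ uses the centers $X_{t-j\ell}+v$, where $v$ ranges over an $M^{-j}\sigma_j$-net of the ball of radius $M^j\sigma_j$ in the span of the optimal centers. The net has at most $(3M^{2j})^K\le2^{j\ell/2}$ points. By (4), all attempts together use at most $r_t/2$ centers.

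Attempt $j$ *fails* if $|Y_t-Y_{t-j\ell}|>M^j\sigma_j$. Let $I_j$ indicate this event, and put $I_0=1$. Markov's inequality gives $\mathbb E[I_j\mid F_{t-j\ell}]\le M^{-2j}$.

If all attempts fail, use $Z_0$ plus the average of $m=\lfloor2^{t/(2K)}\rfloor$ optimal centers that is nearest to $Y_t$. This takes at most $k(m+1)^K\le r_t/2$ further centers. By Lemma 2, the distance $\varepsilon(t)$ from $Y_t$ to that average satisfies $\mathbb E\varepsilon(t)^2\le y_0/m$.

Using the first successful attempt, if there is one, the distance from $X_t$ to a center is at most
$$\varepsilon(t)+\sum_{j=1}^JM^{-j}\sigma_j+\sum_{j=0}^JI_j\,|Z_{t-j\ell}-Z_{t-(j+1)\ell}|.$$
The factor beside $I_j$ is determined by $F_{t-j\ell}$. Minkowski's inequality and (5) now give
$$\Big(\sum_{t>K^3}q_t\Big)^{1/2}\le O(2^{-K})\sqrt{y_0}+\sum_{j\ge1}M^{-j}\sqrt{j\ell y_0}+\sum_{j\ge0}M^{-j}\sqrt{\ell\cdot\mathrm{OPT}}.$$
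Squaring proves the lemma. ∎

**Theorem 2.** *For fixed $\beta\ge1$ and all $k\ge2$ and $h\ge1$, we have $R_\beta(k,h)\le2^{O(\Psi(k,h))}$.*

**Proof.** Use choice (a) of Lemma 3, with $m_i=1$ for top steps and $m_i=\lfloor\log_kr_t\rfloor\ge(\kappa+t)/(3\kappa)$ in epoch $t$. Then
$$\sum\theta_i/m_i\le\min\{h,3+2\kappa\}+9\kappa\ln(1+h/\kappa),\qquad\sum\theta_i\le h.$$
Since $\log(1+h)\le\kappa\log(1+h/\kappa)$, the ratio is $2^{O(\kappa\log(1+h/\kappa))}$.

It remains to prove the bound $2^{O(\kappa^{3/2})}$. Let $K$ be the larger of $k$ and a large constant depending on β. For a constant $A$ chosen below, put
$$N=\lceil A\sqrt{\log K}\rceil,\qquad\Gamma=2^{5N},\qquad t_0=\Gamma^2,\qquad T=t_0+\Gamma.$$
For $t\ge1$, let $G_t$ be OPT plus the cost of all epochs numbered at least $t$. Let $G_0=G(L_h)$. By (2), $y_t\le2G_t$. The same choice in Lemma 3 gives
$$G_0\le2^{O(\kappa\log T)}G_T,\qquad G_{t_0}\le e^{18\beta\kappa/\Gamma}(G_T+3\beta\Gamma\cdot\mathrm{OPT}).\tag{11}$$
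For large $K$, the last exponential is at most 2 and $\Gamma\le K^2$.

We also have $G_T\le\mathrm{OPT}+3\beta\sum_{t\ge T}q_t$. Lemmas 7 and 8 and the second inequality in (11) yield
$$G_T\le O(A^{-2})G_T+O(K^2)(\mathrm{OPT}+2^{-K/3}G_0).$$
Choose $A$ so that the first coefficient is at most $1/2$. The first inequality in (11) then gives
$$G_0\le2^{O(\log^{3/2}K)}(\mathrm{OPT}+2^{-K/3}G_0).$$
For large $K$, the coefficient of $G_0$ on the right is at most $1/2$, and the bound follows. ∎

## 7. Worst-case instances

We now show that Theorem 2 is tight for $\beta>1$. The instance is a sequence of components. While the solver performs nearly optimal merges in one component, it spends its slack on preparing the next, whose merges cost twice as much in total. These steps are β-approximate partitions, but they need not assign each point to its nearest center.

The building block is a well-separated tree whose leaves are low-variance mixtures of few locations.

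**Lemma 9.** *For each $\epsilon\in(0,1/10)$ there is a constant $C$ with the following property. For all large integers $b$ and $\ell=2^b$, there are a dimension $d\le C\ell$, a set $Q\subset\mathbb R^d$ with $|Q|\le2^{Cb^2}$, and a complete binary tree of depth $\ell$ in $\mathbb R^d$, with each inner node the midpoint of its children, such that:*

*(i) at each depth, the mean squared edge length is at most $1+\epsilon$;*

*(ii) at each depth, all but an $\epsilon$ fraction of the nodes have squared distance at least $4(1-\epsilon)$ from every other node of that depth;*

*(iii) each leaf is the mean of a distribution on at most $d+1$ points of $Q$, and the variances of these distributions average at most $\epsilon\ell$.*

**Proof.** Let $j^*\le b$ be the least integer with $2^{j^*}b\ge\ell$. For $0\le j\le j^*$, take a block of $A2^jb$ coordinates, where $A=A(\epsilon)$ is a large integer. Then $d\le4A\ell$.

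Put the root at 0 and the children of $v$ at $v\pm g_v$. The $g_v$ are independent centered Gaussian vectors with independent coordinates. They are isotropic on block $j$, with total variance $\tau_0=1$ or $\tau_j=4/(2^jb)$ for $j\ge1$. Choose $A$ so that a chi-square variable with at least $A2^jb$ degrees of freedom is within a factor $1\pm\epsilon/2$ of its mean, except with probability $2^{-4\cdot2^jb}$.

Since $\sum\tau_j\le1+4/b$, a union bound over depths and blocks gives (i) with probability $1-o(1)$ as $b\to\infty$.

Consider two nodes of equal depth whose lowest common ancestor is $a$ generations up. Their difference has $2a+2$ times the covariance of $g_v$. For the least $j\ge0$ with $a\le2^jb$, we have $(2a+2)\tau_j\ge4$. A node has at most $2^{2^jb}$ relatives with this $j$, so it violates the separation in (ii) with probability at most $\sum_j2^{-3\cdot2^jb}\le2\ell^{-3}$. Markov's inequality and a union bound over depths give (ii) with probability $1-o(1)$.

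For (iii), divide each block into groups of $b$ coordinates. Let $\|x\|$ be the sum of the Euclidean norms of $x$ on the groups. For a leaf $x$,
$$(\mathbb E\|x\|^2)^{1/2}\le\sum_j\sqrt{A2^j\ell\tau_j}\le3\sqrt{A\ell b}.$$
We may therefore fix an outcome satisfying (i) and (ii) in which $\|x\|^2$ averages at most $18A\ell b$ over the leaves.

Let $\mathcal N$ consist of 0 and a $1/2$-net of the unit sphere of each group, so that $|\mathcal N|=2^{O(b)}$. Each leaf $x$ lies in $\gamma\,\mathrm{conv}(\mathcal N)$, where $\gamma$ is the least power of two that is at least $\max\{1,2\|x\|\}$. Only $O(\ell)$ values of $\gamma$ occur.

Averaging $m=\lceil300Ab/\epsilon\rceil$ independent samples from $\gamma\mathcal N$ with mean $x$ gives variance at most $\gamma^2/m$. Over the leaves, this averages at most $\epsilon\ell$. Let $Q$ be the set of all such averages, of size $2^{O(b^2)}$. Minimizing the variance among distributions on $Q$ with mean $x$ is a linear program with $d+1$ equality constraints, so some minimizer has support of size at most $d+1$. ∎

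**Theorem 3.** *For fixed $\beta>1$ and all $k\ge2$ and $h\ge1$, we have $R_\beta(k,h)=2^{\Theta(\Psi(k,h))}$.*

**Proof.** Only the lower bound remains. Take unit-weight points at $0$, $1$ and $1+\sqrt\beta$, together with $k-2$ distant points. Merging the second and third shows $R_\beta(k,h)\ge\beta$. We may thus assume that $\Psi$, and hence $k$, is large.

Choose $\epsilon<1/10$, a negative power of two, with $1+7\epsilon\le\beta(1-4\epsilon)(1-\epsilon)$. Choose a large integer constant $b_0$ and then a small constant $c>0$. Let $q$ be a power of two in $(k^{1/4}/2,k^{1/4}]$. Put
$$N=\lfloor c\Psi\rfloor,\qquad P=\lfloor\epsilon^2\kappa/40\rfloor,\qquad t_1=\lceil\kappa\rceil+1,$$
and for $1\le i\le N$,
$$b_i=b_0+\lfloor(i-1)/P\rfloor,\qquad\ell_i=2^{b_i},\qquad w_i=2^{-i}/\ell_i,\qquad t_{i+1}=t_i+2\ell_i.$$
These choices give
$$Cb_i^2\le\kappa/4,\qquad\ell_i\le q,\qquad t_i\le2\kappa+4P\ell_i\le\epsilon^2\ell_i\log q.$$

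*The components.* For component $i$, put $m=\epsilon\ell_i$. Evaluating polynomials of degree less than $\epsilon m$ at $m$ points of $\mathbb F_q$ gives $2^{t_i}$ words $a\in\mathbb F_q^m$, any two of which agree in fewer than $\epsilon m$ positions. To each word attach the *tag*
$$z_a=\sqrt{2/m}\,\sum_{j=1}^me_{j,a_j}.$$
Tags have squared norm 2 and pairwise squared distances at least $4(1-\epsilon)$. Each is the mean of the $m$ vectors $\sqrt{2m}\,e_{j,a_j}$, with variance at most $2\epsilon\ell_i$.

The nodes of the component are the pairs $(z_a,v)$, where $v$ is a node of the tree of Lemma 9 with $b=b_i$. The nodes of each depth share the weight $w_i$ equally.

For $i<N$, replace each leaf by data points distributed as the product of the distributions of its two coordinates. There are at most $C\ell_i^2$ such points per leaf. Merging them back into their leaves, which we call *assembling* the component, costs at most $3\epsilon\ell_iw_i$. Component $N$ is supplied already assembled.

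All these distributions, including those of component $N$, are supported on at most $Nq^2k^{1/4}\le k$ locations in total. Taking the locations as centers gives
$$\mathrm{opt}_k(D)\le3\epsilon\ell_Nw_N\le2^{-N}.$$

*The hierarchy.* Process the components in the order $N,\dots,1$. For component $i$, perform $\ell_i$ steps that each merge all current sibling pairs. If $i>1$, each of these steps also assembles the leaves belonging to a fraction $1/\ell_i$ of the tags of component $i-1$. One further step merges the $2^{t_i}$ roots. For $i=1$, replace this last step by an optimal step to size $k$. All earlier levels have at least $2^{t_1}>k$ points.

*The steps are β-approximate.* While component $i$ is processed, the finished components and the components of smaller index contribute at most
$$N+\sum_{j<i}C\ell_j^22^{t_j+\ell_j}\le\epsilon2^{t_i}$$
points. Suppose that component $i$ currently has $p\ge2^{t_i}$ nodes. By (ii) and the separation of the tags, at least $(1-\epsilon)p$ of them have pairwise $W\ge2(1-\epsilon)w_i/p$.

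A sibling step leaves at most $p/2+\epsilon p$ points. By Lemma 1(b), its optimum is at least $(1-4\epsilon)(1-\epsilon)w_i$. By (i), its cost is at most
$$(1+\epsilon)w_i+3\epsilon\ell_{i-1}w_{i-1}/\ell_i=(1+7\epsilon)w_i,$$
where the second term is absent for $i=1$. A root step leaves at most $\epsilon p$ points. Its optimum is at least $2(1-2\epsilon)(1-\epsilon)w_i$, and its cost is at most $2w_i$. Both kinds of step are therefore β-approximate.

*Depth and ratio.* Put $x=\Psi/\kappa$. For small $c$ we have $N/P\le x/2$, so the number of steps is at most
$$2N2^{b_0+N/P}\le2^{b_0+1}c\,\kappa x2^{x/2}\le\kappa(2^x-1)\le h.$$
Each sibling step of component 1 costs at least its optimum, which is at least $w_1/2$. The final level therefore costs at least $\ell_1w_1/2=1/4$, and its ratio is at least $2^{N-2}=2^{\Omega(\Psi)}$. ∎

## 8. Conclusion

For Euclidean k-means with centroid centers, levels with a constant guarantee can be chosen without a cost estimator. The schedules that permit this are exactly those with $\nu(S)<\infty$, for exact and approximate solvers alike. For arbitrary sizes and fixed $\beta>1$, the worst error grows exponentially for about $\log k$ steps, then polynomially in the depth, and never exceeds $k^{O(\sqrt{\log k})}$.

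The lower bounds concern hierarchical cost in unrestricted dimension, and that of Theorem 3 uses the solver's freedom to return any β-approximate partition. The upper bounds rely on centroids and on clustering each level as a whole. We make no claim about k-median or about streaming algorithms that cluster a level in separate blocks.

## References

[1] N. Ailon, R. Jaiswal, C. Monteleoni, Streaming k-means approximation, in: NIPS, 2009.

[2] R. Cai, Z. Zhang, A.K.H. Tung, C. Dai, Z. Hao, A general framework of hierarchical clustering and its applications, Inf. Sci. 272 (2014).

[3] M. Costa, E. Farokhnejad, Deterministic k-median clustering in near-optimal time, arXiv:2504.15115, 2025.

[4] S. Dasgupta, P.M. Long, Performance guarantees for hierarchical clustering, J. Comput. Syst. Sci. 70 (2005).

[5] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Struct. Algorithms 22 (2003).

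[6] D. Feldman, M. Schmidt, C. Sohler, Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering, in: SODA, 2013.

[7] A. Großwendt, H. Röglin, M. Schmidt, Analysis of Ward's method, in: SODA, 2019; arXiv:1907.05094.

[8] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan, Clustering data streams: theory and practice, IEEE Trans. Knowl. Data Eng. 15 (2003).

[9] W.B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984).

[10] G. Lin, C. Nagarajan, R. Rajaraman, D.P. Williamson, A general approach for incremental approximation and hierarchical clustering, SIAM J. Comput. 39 (2010).

[11] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[12] C.G. Plaxton, Approximation algorithms for hierarchical location problems, J. Comput. Syst. Sci. 72 (2006).
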